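# On the Ky Fan k-norm penalty and the global linear convergence of Cadzow's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two standard methods for imposing rank at most $k$ on a Hankel matrix are the Ky Fan $k$-norm penalty and Cadzow's alternating projection algorithm. Both are driven by the part of the matrix beyond its $k$ largest singular values. We prove that this part is never close to being orthogonal to the Hankel matrices. The cosine of the angle is at least $c=\exp(-C\kappa k^3)$, where $\kappa$ is the aspect ratio and $C$ is an absolute constant. This holds for all scalar Hankel matrices, and for block Hankel matrices with at least $4k$ block rows and $4k$ block columns. No spectral gap, frequency separation or small noise is assumed. For these matrices, Cadzow's algorithm therefore converges linearly from every starting point, at a rate depending only on $k$ and $\kappa$. Its limit is within a factor $3/c$ of a best structured approximation in the Frobenius norm. Moreover, every critical point of the Ky Fan penalized problem is feasible if the penalty parameter exceeds $1/c$ times the norm of the objective gradient there. A square example shows that $c$ must be exponentially small in $k$.

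## 1. Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $\mathcal H$ be the linear space of block Hankel matrices
$$X=[h_{i+j}]_{0\le i<m,\ 0\le j<n},\qquad h_t\in\mathbb F^{a\times b},$$
with the inner product $\langle X,Y\rangle:=\operatorname{Re}\operatorname{Tr}(X^*Y)$. Denote by $\Pi$ the orthogonal projector onto $\mathcal H$, which averages the block antidiagonals. Given an integer $k\ge1$ and a continuously differentiable function $\theta$ on $\mathcal H$, consider
$$\min\{\theta(X)\mid X\in\mathcal H,\ \operatorname{rank}X\le k\}.\tag{1}$$
This problem covers the fitting of sums of exponentials, line spectral estimation and the realization of linear systems from noisy data [8].

Let $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$ be the singular values of $X$, and let $X_k$ be any matrix obtained by keeping $k$ leading terms of a singular value decomposition (SVD). We study two functions that vanish exactly when $\operatorname{rank}X\le k$:

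(i) the Ky Fan penalty $p(X):=\|X\|_*-\|X\|_{(k)}=\sum_{i>k}\sigma_i(X)$, the difference of the nuclear norm and the Ky Fan $k$-norm;

(ii) the Moreau–Yosida regularization $\chi(X):=\frac12\|X-X_k\|_F^2$ of the indicator function of the rank constraint.

The majorized penalty approach of Gao and Sun [10] replaces (1) by
$$\min\{\theta(X)+\mu\,p(X)\mid X\in\mathcal H\},\qquad \mu>0.\tag{2}$$
It is one of the applications that led Wu, Ding, Sun and Toh [22] to study the proximal mappings of the Ky Fan $k$-norm. Such mappings help to solve the convex subproblems, but the outer iteration only finds critical points of (2), and these need not have low rank. The second function gives Cadzow's algorithm [6], which repeats $X\mapsto\Pi(X_k)$ and is the gradient method with unit step for $\chi$ on $\mathcal H$.

Both methods stall when the gradient of $p$ or $\chi$ is almost orthogonal to $\mathcal H$. For a general subspace this does happen (Remark 4.2). For Hankel matrices, local linear convergence of alternating projections is known under transversality-type conditions at the intersection point [18, 2, 9]. The Kurdyka–Łojasiewicz theory [3] gives convergence for semialgebraic problems, but with an unspecified exponent and no bound on the quality of the limit. Knirsch, Petz and Plonka [17] analyzed Cadzow's algorithm for $k=1$, proving convergence and showing that the limit is usually not optimal. Related iterations have guarantees under incoherence assumptions [7]. Error bounds that make the Ky Fan penalty exact are known for certain other structured sets [5].

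For infinite Hankel operators, the theorem of Adamyan, Arov and Krein (AAK) [1] shows that the structure costs nothing in the spectral norm. Finite analogues for positive semidefinite Toeplitz and Hankel matrices, with a larger rank or an error relative to the whole matrix, appear in [15, 16]. These results assert that a good approximant exists. They do not say whether a descent method can reach one.

Throughout the paper we assume that
$$a=b=1\qquad\text{or}\qquad\min\{m,n\}\ge4k,\tag{A}$$
and we write $\kappa:=\max\{m,n\}/\min\{m,n\}$. Our main result, Theorem 3.1, is that
$$\|\Pi(X-X_k)\|_F\ \ge\ c\,\|X-X_k\|_F\quad\text{for all }X\in\mathcal H,\qquad c:=\exp(-C\kappa k^3),\tag{3}$$
together with the corresponding inequality for the subgradients of $p$. The constant does not otherwise depend on the size of the matrix or of its blocks. From this theorem we obtain

- the global linear convergence of Cadzow's algorithm, with bounds on its approximation ratio and its denoising error;
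- a global Lipschitz error bound for the feasible set of (1); and
- the feasibility of the critical points of (2) above an explicit threshold.

We also show that $c$ cannot be larger than $O(k^32^{-k/2})$, even for square scalar matrices. To our knowledge, neither (3) nor a global linear rate for general $k$ was known before.

Section 2 collects classical facts on Hankel operators and indefinite inner products. Section 3 proves (3), first in a form for infinite Hankel operators and then by a reduction to that case. Section 4 contains the algorithmic consequences and the lower bound, and section 5 concludes.

**Notation.** Transposing if necessary, we take $m\le n$, and we put $N:=m+n-1$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of an operator. A vector with $l$ blocks is identified with an element of $\mathcal P_l$, the vector polynomials of degree less than $l$. Its norm is then the $L^2$ norm on the unit circle $\mathbb T$. For a polynomial $F=\sum_{s=0}^MF_sz^s$ of formal degree $M$, let
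$$F^\flat(z):=z^MF(1/z),\qquad (F\star h)_t:=\sum_{s=0}^MF_sh_{s+t},$$
where $t\ge0$ ranges over the indices for which the sum is defined. Elements of $\mathcal P_l$ have formal degree $l-1$.

## 2. Preliminaries

Suppose that $\sigma:=\sigma_{k+1}(X)>0$. Let $P$ and $Q$ be the orthogonal projectors onto the left and right singular subspaces of $X$ for the singular values at most $\sigma$, null spaces included.

**Lemma 2.1.** *Every $G\in\partial\|X\|_*-\partial\|X\|_{(k)}$ satisfies $G=PGQ$, $\|G\|\le1$ and $\langle X,G\rangle=p(X)$.*

*Proof.* Split the singular vectors of the positive singular values into groups $(U_i,V_i)$, $i=1,2,3$, according to whether the singular value is greater than, equal to, or less than $\sigma_k(X)$. The subdifferential formulas in [21] give
$$G=U_2(I-S)V_2^*+U_3V_3^*+G_0.$$
Here $0\preceq S\preceq I$, with $S=I$ unless $\sigma_k(X)=\sigma$, and $G_0$ is a contraction between the null spaces. This proves the first two claims. The third holds because both norms are positively homogeneous. ∎

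Let $P_+$ be the Riesz projection onto the Hardy space $H^2$, and let $P_-:=I-P_+$. Write $\operatorname{res}\varphi:=\hat\varphi(-1)$, so that $\operatorname{res}$ vanishes on $H^1$. A matrix function $\varphi\in L^\infty(\mathbb T)$ defines the infinite block Hankel matrix $\Gamma_\varphi:=[\hat\varphi(-1-i-j)]_{i,j\ge0}$ and the operator $H_\varphi f:=P_-(\varphi f)$. For $f,g\in H^2$,
$$g^T\Gamma_\varphi f=\operatorname{res}(g^T\varphi f),\qquad\|\Gamma_\varphi f\|=\|P_-(\varphi f)\|,\qquad\|\Gamma_\varphi^Tg\|=\|P_-(g^T\varphi)\|.$$
The identity $H_{\varphi\psi}=H_\varphi P_+\psi+P_-\varphi H_\psi$ gives
$$\operatorname{rank}\Gamma_{\varphi\psi}\le\operatorname{rank}\Gamma_\varphi+\operatorname{rank}\Gamma_\psi.\tag{4}$$
The block versions of the Nehari and AAK theorems read as follows [19, Chapters 2 and 4].

**Lemma 2.2.** *Let $\Gamma$ be a bounded infinite block Hankel matrix. Then $\Gamma=\Gamma_\varphi$ for some $\varphi$ with $\|\varphi\|_\infty=\|\Gamma\|$. For each $j\ge0$ there is a bounded block Hankel matrix $\Gamma'$ of rank at most $j$ with $\|\Gamma-\Gamma'\|=\sigma_{j+1}(\Gamma)$.*

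The next lemma is a form of Glover's robust stabilization theorem [11].

**Lemma 2.3.** *Suppose that $\Gamma_y$ has finite rank $j\ge1$. Then there is $\psi\in H^\infty$ with $\|\psi\|_\infty\le1/\sigma_j(\Gamma_y)$ such that $y\psi\in H^\infty$ and, for all $f\in H^2$,*
$$\psi H_yf\in H^2,\qquad H_y(\psi H_yf)=H_yf.$$

*Proof.* By the Beurling–Lax theorem, there are square inner functions $\Theta_1,\Theta_2$ with $\ker H_y=\Theta_1H^2$ and $H^2\oplus\operatorname{ran}H_y=\Theta_2^*H^2$. Put $\mathcal K_i:=H^2\ominus\Theta_iH^2$, so that $\mathcal K_2=\Theta_2\operatorname{ran}H_y$.

The map $A:\mathcal K_2\to\mathcal K_1$ given by $A(\Theta_2H_yf):=P_{\mathcal K_1}f$ has norm $1/\sigma_j(\Gamma_y)$ and intertwines the compressed shifts. The commutant lifting theorem [20] gives $\varphi\in H^\infty$ with $\|\varphi\|_\infty=\|A\|$ and $P_{\mathcal K_1}\varphi=AP_{\mathcal K_2}$ on $H^2$.

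Set $\psi:=\varphi\Theta_2$. Then $\psi H^2\subseteq\ker H_y$, so $y\psi\in H^\infty$. Also, $\psi H_yf$ lies in $H^2$ and has the same projection onto $\mathcal K_1$ as $f$. ∎

Our last lemma uses the extension method of Iohvidov and Krein for Toeplitz forms (cf. [14]). Its second part is a variant of the known bounded extension of finite Toeplitz matrices (cf. [4]).

**Lemma 2.4.** *Let $X=[h_{i+l}]$ have $m\times n$ blocks. Suppose that $\tau>0$ is not a singular value of $X$ and that exactly $j<\min\{m,n\}$ singular values exceed $\tau$.*

(i) *There is a scalar polynomial $g$ of degree $2j$ such that $|u^TXv|\le\tau\|u\|\|v\|$ whenever $g$ divides $u\in\mathcal P_m$ and $v\in\mathcal P_n$.*

(ii) *If $j=0$ and the scalar polynomial $F$ has no zero on $\mathbb T$, then there is a sequence $(e_t)_{t\ge0}$ with $(F\star e)_t=h_t$ for $0\le t\le m+n-2$. Its Hankel matrix with $2m\times2n$ blocks has norm at most $2\tau\|1/F\|_\infty$.*

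*Proof.* Let $T:=[h_{m-1-i+l}]$ be $X$ with its block rows reversed. On $\mathcal K:=\mathcal P_m\oplus\mathcal P_n$ define
$$[(y,v),(y',v')]:=\tau(y'^*y+v'^*v)-y'^*Tv-v'^*T^*y.$$
This Hermitian form is nondegenerate and has $j$ negative squares. Since $T$ is block Toeplitz, multiplication by $z$ preserves the form on $\mathcal P_{m-1}\oplus\mathcal P_{n-1}$. By Witt's theorem it extends to a form-preserving bijection $U$ of $\mathcal K$.

(i) By Pontryagin's theorem, $U$ has a nonpositive invariant subspace $\mathcal L$ of dimension $j$, and the orthogonal companion $\mathcal L^{[\perp]}$ is nonnegative [12]. Let $g_0$ be the characteristic polynomial of $U|_{\mathcal L}$, and let $g_1(z):=z^j\overline{g_0(1/\bar z)}$. Both have degree $j$. For $x\in\mathcal K$ and $x'\in\mathcal L$,
$$[g_1(U)x,x']=[U^jx,g_0(U)x']=0.$$
Hence the form is nonnegative on $g_1(U)\mathcal K\supseteq g_1\mathcal P_{m-j}\oplus g_1\mathcal P_{n-j}$. Scaling $y$ and $v$ shows that $|y^*Tv|\le\tau\|y\|\|v\|$ on this subspace.

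Take $y_i:=\bar u_{m-1-i}$. Then $y^*Tv=u^TXv$, and $g_1$ divides $y$ when $g_0$ divides $u$. Thus $g:=g_0g_1$ works.

(ii) Now $\mathcal K$ is a Hilbert space and $U$ is unitary. For constant vectors put $\iota_1\eta:=(\eta,0)$ and $\iota_2\xi:=(0,\xi)$. Then $\eta^*h_t\xi=-[U^{t-m+1}\iota_2\xi,\iota_1\eta]$ for $0\le t\le m+n-2$. Define
$$\eta^*e_t\xi:=-[F(U)^{-1}U^{t-m+1}\iota_2\xi,\iota_1\eta].$$
Then $(F\star e)_t=h_t$ in the stated range. Moreover,
$$\sum_{i,l}u_i^Te_{i+l}v_l=-\Big[F(U)^{-1}U^{1-m}\sum_lU^l\iota_2v_l,\ \sum_iU^{-i}\iota_1\bar u_i\Big].$$
A sum $\sum U^l\iota_2v_l$ over at most $n$ consecutive indices has squared norm $\tau\sum\|v_l\|^2$. A sum over $2n$ indices therefore has squared norm at most $2\tau\|v\|^2$. The same argument applies to $u$, and the bound follows. ∎

## 3. A Hankel direction that reproduces the trailing singular values

To prove (3), we construct a Hankel matrix $D$ of moderate norm with $PDQ\approx PXQ$. The choice $D=X$ is useless when the leading singular values are large. The error matrix of an AAK approximation has moderate norm, but it need not agree with $X$ on the trailing singular vectors. We add a quadratic term to its symbol to restore this agreement.

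### 3.1. Infinite Hankel matrices

**Proposition 3.1.** *Let $\Gamma$ be a bounded infinite block Hankel matrix with $\sigma_{k+1}(\Gamma)\le\varepsilon$, where $\varepsilon>0$, and let $L\ge2$. Then there is a bounded block Hankel matrix $\Gamma'$ with*
$$\operatorname{rank}\Gamma'\le5k,\qquad\|\Gamma-\Gamma'\|\le3L^k\varepsilon,$$
*such that $|g^T\Gamma'f|\le8\varepsilon/(L-1)$ whenever $\|f\|,\|g\|\le1$ and $\|\Gamma f\|,\|\Gamma^Tg\|\le\varepsilon$.*

*Proof.* By Lemma 2.2 there is a Hankel matrix $\Gamma_0$ of rank at most $k$ with $\|\Gamma-\Gamma_0\|\le\varepsilon$. One of the $k+1$ intervals $(L^i\varepsilon,L^{i+1}\varepsilon]$, $0\le i\le k$, contains no singular value of $\Gamma_0$. Call it $(\beta,L\beta]$, and let $j$ be the number of singular values above it. If $j=0$, take $\Gamma':=0$.

Otherwise, Lemma 2.2 gives $\Gamma_0=\Gamma_x$ with $x=y+e$, where $\operatorname{rank}\Gamma_y\le j$ and $\|e\|_\infty\le\beta$. Then $\sigma_j(\Gamma_y)\ge(L-1)\beta$. Take $\psi$ from Lemma 2.3, so that $\|\psi\|_\infty\le1/((L-1)\beta)$, and define
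$$\Gamma':=\Gamma_y-\Gamma_{e\psi e}.$$
Since $\operatorname{rank}\Gamma_e\le2k$ and $\Gamma_\psi=0$, inequality (4) gives $\operatorname{rank}\Gamma'\le5k$. Also,
$$\|\Gamma-\Gamma'\|\le\varepsilon+\|e\|_\infty+\|e\psi e\|_\infty\le3\beta\le3L^k\varepsilon.$$

Let $f$ and $g$ be as in the statement, and put
$$A:=P_-(g^Ty),\quad B:=P_-(yf),\quad A_0:=P_-(g^Tx),\quad B_0:=P_-(xf).$$
Then $\|A_0\|,\|B_0\|\le2\varepsilon$. By Lemma 2.3, both $\psi B$ and $A\psi=g^Ty\psi-P_+(g^Ty)\psi$ lie in $H^2$, and
$$g^T\Gamma_yf=g^T\Gamma_y(\psi B)=\operatorname{res}(A\psi B).$$
From $e=x-y$ we have
$$g^Te-A_0=P_+(g^Te)-A,\qquad ef-B_0=P_+(ef)-B.$$
Multiply these two identities with $\psi$ in between. Three of the four terms on the right lie in $H^1$, so
$$\operatorname{res}\big((g^Te-A_0)\,\psi\,(ef-B_0)\big)=\operatorname{res}(A\psi B)=g^T\Gamma_yf.$$
Subtracting $\operatorname{res}(g^Te\psi ef)$ yields
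$$g^T\Gamma'f=\operatorname{res}\big(A_0\psi B_0-A_0\psi ef-g^Te\psi B_0\big).$$
The modulus of the right-hand side is at most $\|\psi\|_\infty(4\varepsilon^2+4\varepsilon\beta)\le8\varepsilon/(L-1)$. ∎

### 3.2. Reduction of a finite matrix to two infinite ones

Call a pair $(F_1,F_2)$ of monic scalar polynomials, of degrees $M_1$ and $M_2$, *admissible* if
$$\|F_i-z^{M_i}\|_\infty\le\tfrac14\quad(i=1,2),\qquad M_1+M_2\le m.$$
For $l\in\{m,n\}$ define $J_l:\mathcal P_l\to H^2\oplus H^2$ by $J_lv:=(v,v^\flat)$. If $\Gamma_1$ and $\Gamma_2$ are the infinite Hankel matrices of sequences $r^{(1)}$ and $r^{(2)}$, then $J_m^T(\Gamma_1\oplus\Gamma_2)J_n$ is the finite Hankel matrix of
$$r_t=r^{(1)}_t+r^{(2)}_{N-1-t},\qquad0\le t<N.\tag{5}$$

**Lemma 3.1.** *Let $(F_1,F_2)$ be admissible, and let $R=[r_{i+j}]$ satisfy $(F_1F_2^\flat)\star r=0$. Then there are bounded Hankel matrices $\Gamma_1,\Gamma_2$ and operators $S_m,S_n$ of norm at most $2$ such that $\Gamma:=\Gamma_1\oplus\Gamma_2$ satisfies*
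$$R=J_m^T\Gamma J_n,\qquad\Gamma=S_m^TRS_n,\qquad\Gamma J_n=S_m^TR,\qquad\Gamma^TJ_m=S_n^TR^T.\tag{6}$$

*Proof.* Given $f=(f_1,f_2)\in H^2\oplus H^2$, let
$$v:=\sum_{j<M_1}\hat f_1(j)z^j+\sum_{j<M_2}\hat f_2(j)z^{l-1-j}.$$
Since $M_1+M_2\le l$, we have $\|v\|\le\|f\|$ and $f-J_lv=(z^{M_1}s_1,z^{M_2}s_2)$, where $s_i\in H^2$ and $\|s_1\|^2+\|s_2\|^2\le2\|f\|^2$. Hence the linear map $f\mapsto J_lv+(F_1s_1,F_2s_2)$ is within $\sqrt2/4$ of the identity. Composing its inverse with $f\mapsto v$ gives an operator $S_l$ with $\|S_l\|\le2$ and
$$J_lS_lf-f\in F_1H^2\oplus F_2H^2.\tag{7}$$

Consider any infinite sequences with $F_i\star r^{(i)}=0$. They decay geometrically, because the zeros of $F_i$ lie in the open unit disk by Rouché's theorem. Their Hankel matrices $\Gamma_i$ and $\Gamma_i^T$ vanish on $F_iH^2$. By (7), the last three identities in (6) follow from the first. In particular, the map $(r^{(1)},r^{(2)})\mapsto r$ in (5) is injective.

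For each scalar entry of the blocks, this map sends a space of dimension $M_1+M_2$ into the solution space of $(F_1F_2^\flat)\star r=0$. The latter has the same dimension, so the given $R$ has such a representation. ∎

For $\rho\ge1$, let $X^\rho$ be the Hankel matrix of $h^\rho_t:=\rho^th_t$. Thus $X^\rho=\Delta_mX\Delta_n$, where $(\Delta_lv)(z):=v(\rho z)$. The next proposition shows that a mild rescaling brings $X$ close to a matrix covered by Lemma 3.1.

**Proposition 3.2.** *Assume (A). Let $X\in\mathcal H$ with $\sigma:=\sigma_{k+1}(X)>0$, and put $\omega:=\exp(1280\kappa k^2)$. Then there is $\rho\ge1$ with $\rho^N\le\omega$ such that $X^\rho=R+E$, where $R$ and $E$ are complex Hankel matrices, $R$ satisfies the hypothesis of Lemma 3.1, and*
$$\|E\|\le72\sqrt k\,\omega\sigma.$$

*Proof.* We use the following construction. Let $\zeta_1,\dots,\zeta_d\in\mathbb C\cup\{\infty\}$, and let $q\ge1$ be an integer. For each $j$,
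$$\int_{\mathbb R}\exp\big(-q\,\big|\log|\zeta_j|-s\big|\big)\,ds\le2/q.$$
By averaging over $s\in[0,40d/q]$, we find $\rho=e^s$ for which the points $z_j:=\zeta_j/\rho$ satisfy $\sum_j\min\{|z_j|,|z_j|^{-1}\}^q\le1/20$. If $d=0$, take $\rho=1$. Put
$$F_1:=\prod_{|z_j|<1}(z^q-z_j^q),\qquad F_2:=\prod_{|z_j|>1}(z^q-z_j^{-q}),\qquad F:=F_1F_2^\flat.$$
Let $M_i:=\deg F_i$. Then $F$ has formal degree $M:=M_1+M_2=dq$, and $\frac12\le|F|\le2$ on $\mathbb T$. Moreover, both $\|F_i-z^{M_i}\|_\infty$ and $\|F_i^2-z^{2M_i}\|_\infty$ are at most $e^{1/10}-1<\frac14$. We distinguish two cases.

*Case 1: $m\ge4k$.* Choose $\tau\in(\sigma,2\sigma]$ that is not a singular value of $X$. Let $\zeta_1,\dots,\zeta_d$, with $d\le2k$, be the zeros of the polynomial $g$ in Lemma 2.4(i). Take $q:=\lfloor m/(4k)\rfloor\ge m/(8k)$. Then $2M\le m$. Since $N\le2\kappa m$, we also have $N\log\rho\le1280\kappa k^2$.

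Let $X'$ be the Hankel matrix of $F^2\star h^\rho$, with $(m-M)\times(n-M)$ blocks. Then
$$u^TX'v=(\Delta_m(Fu))^TX\,\Delta_n(Fv).$$
Because $g$ divides $F(\rho z)$, Lemma 2.4(i) gives $\|X'\|\le4\tau\rho^N\le8\omega\sigma$.

Apply Lemma 2.4(ii) to $X'$, with the polynomial $F^2$ and the level $9\omega\sigma$. It gives a sequence $e$ with $F^2\star(h^\rho-e)=0$. Since $2(m-M)\ge m$ and $2(n-M)\ge n$, the Hankel matrix $E$ of $e$ with $m\times n$ blocks satisfies $\|E\|\le72\omega\sigma$. The pair $(F_1^2,F_2^2)$ is admissible, as required.

*Case 2: $m<4k$.* By (A), the matrix is scalar. Choose a unit vector $u\in\mathcal P_m$ with $\|X^Tu\|=\sigma$. Let $\zeta_1,\dots,\zeta_d$, with $d=m-1$, be the zeros of $u$, counting zeros at infinity, and take $q:=1$. Since $N\le8\kappa k$, again $N\log\rho\le1280\kappa k^2$.

We have $u(z/\rho)=\lambda F(z)$ with $|\lambda|\ge\rho^{1-m}/2$. Therefore
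$$(F\star h^\rho)_t=\lambda^{-1}\rho^t(X^Tu)_t\quad(0\le t<n),\qquad\|F\star h^\rho\|\le2\omega\sigma.$$
Let $\varphi:=F^{-1}\sum_{t<n}(F\star h^\rho)_tz^{-t}$ and $e_t:=\hat\varphi(-t)$. Then $F\star(h^\rho-e)=0$, and
$$\|E\|\le\|E\|_F\le\sqrt m\,\|\varphi\|_{L^2}\le8\sqrt k\,\omega\sigma.$$
The pair $(F_1,F_2)$ is admissible because $M=m-1$. ∎

### 3.3. The main inequalities

**Theorem 3.1.** *There is an absolute constant $C>0$ with the following property. Assume (A), and put $c:=\exp(-C\kappa k^3)$. For every $X\in\mathcal H$ with $\sigma:=\sigma_{k+1}(X)>0$, there is $D\in\mathcal H$ such that*
$$\|D\|_F\le\frac1{2c}\|X-X_k\|_F,\qquad\|P(X-D)Q\|_*\le\frac\sigma2.\tag{8}$$
*Consequently,*

(i) *$\|\Pi(X-X_k)\|_F\ge c\,\|X-X_k\|_F$ for every choice of $X_k$;*

(ii) *$\|\Pi G\|_F\ge c$ for every $G\in\partial\|X\|_*-\partial\|X\|_{(k)}$.*

*Proof.* Take $\rho,R,E$ from Proposition 3.2 and $\Gamma=\Gamma_1\oplus\Gamma_2$ from Lemma 3.1. Put $\varepsilon:=300\sqrt k\,\omega\sigma$. By (6),
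$$\sigma_{k+1}(\Gamma_i)\le4\sigma_{k+1}(R)\le4(\omega\sigma+\|E\|)\le\varepsilon.$$
Apply Proposition 3.1 to $\Gamma_1$ and $\Gamma_2$ with $L:=1+320k\varepsilon/\sigma$, and define
$$Y:=\Delta_m^{-1}J_m^T(\Gamma_1'\oplus\Gamma_2')J_n\Delta_n^{-1}.$$
This is a complex Hankel matrix of rank at most $10k$. Since $\|\Delta_l^{-1}\|\le1$ and $\|J_l\|=\sqrt2$,
$$\|X-Y\|\le\|E\|+6L^k\varepsilon\le K\sigma,\qquad K:=7L^k\varepsilon/\sigma=\exp(O(\kappa k^3)).$$

Let $\bar u\in\operatorname{ran}P$ and $v\in\operatorname{ran}Q$ be complex unit vectors. Put $u':=\Delta_m^{-1}u$ and $v':=\Delta_n^{-1}v$, which have norm at most one. From (6),
$$\|\Gamma J_nv'\|\le2\|Rv'\|\le2(\|\Delta_mXv\|+\|E\|)\le\varepsilon,$$
and likewise $\|\Gamma^TJ_mu'\|\le\varepsilon$. Proposition 3.1 therefore applies to $(u',v')$ for $\Gamma_1$ and to $(u'^\flat,v'^\flat)$ for $\Gamma_2$. It gives
$$|u^TYv|\le\frac{16\varepsilon}{L-1}=\frac\sigma{20k}.$$
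As $\operatorname{rank}Y\le10k$, we conclude that $\|PYQ\|_*\le\sigma/2$.

Set $D:=X-Y$. Since $\sigma_{11k+i}(D)\le\sigma_{k+i}(X)$ for $i\ge1$,
$$\|D\|_F^2\le11kK^2\sigma^2+\|X-X_k\|_F^2\le(11kK^2+1)\|X-X_k\|_F^2.$$
This proves (8) for a suitable $C$. If $\mathbb F=\mathbb R$, replace $D$ by its real part, which increases neither norm in (8).

Now let $G$ be any matrix with $G=PGQ$. Because $D\in\mathcal H$,
$$\frac1{2c}\|X-X_k\|_F\,\|\Pi G\|_F\ge\langle D,G\rangle\ge\langle X,G\rangle-\frac\sigma2\|G\|.\tag{9}$$
For $G=X-X_k$, the right-hand side is at least $\frac12\|X-X_k\|_F^2$, which proves (i). For $G$ as in Lemma 2.1, it is at least $p(X)/2\ge\frac12\|X-X_k\|_F$, which proves (ii). ∎

*Remark 3.1.* Reversing the block columns turns Hankel matrices into Toeplitz matrices and preserves singular values. Theorem 3.1 and its consequences below therefore hold for block Toeplitz matrices under (A).

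## 4. Cadzow's algorithm and the Ky Fan penalty

In subsections 4.1 and 4.2 we assume (A), and $c$ is the constant in Theorem 3.1. Let $\mathcal S$ denote the feasible set of (1).

### 4.1. Global linear convergence

**Algorithm 1** (Cadzow [6]).

*Step 0.* Choose $X^0\in\mathcal H$ and set $t:=0$.

*Step 1 (Truncation).* Compute any rank-$k$ truncated SVD $(X^t)_k$.

*Step 2 (Averaging).* Set $X^{t+1}:=\Pi((X^t)_k)$, increase $t$ by one, and go to Step 1.

The passage from Theorem 3.1(i) to a rate is the usual slope argument (cf. [9]).

**Theorem 4.1.** *Assume (A), and let $d_t:=\|X^t-(X^t)_k\|_F$. For every $X^0\in\mathcal H$, the iterates of Algorithm 1 converge to some $X^\infty\in\mathcal S$, and*
$$d_{t+1}^2\le(1-c^2)\,d_t^2,\qquad\|X^t-X^\infty\|_F\le\frac2c\,d_t\le\frac2c\,(1-c^2)^{t/2}d_0.$$

*Proof.* Put $W:=X^t-(X^t)_k$. Then $X^t-X^{t+1}=\Pi W$ and $X^{t+1}-(X^t)_k=W-\Pi W$. With $s_t:=\|\Pi W\|_F$, it follows that
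$$d_{t+1}^2\le\|W-\Pi W\|_F^2=d_t^2-s_t^2.$$
Theorem 3.1(i) gives $s_t\ge cd_t$, which proves the first inequality. It also gives
$$c\,d_ts_t\le s_t^2\le2d_t(d_t-d_{t+1}),$$
so $s_t\le2(d_t-d_{t+1})/c$. This last bound is trivial when $d_t=0$. Summation shows that the iterates converge and proves the second estimate. The limit lies in $\mathcal S$ because $d_t\to0$. ∎

**Corollary 4.1.** *Assume (A).*

(i) *For every $X\in\mathcal H$, we have $\operatorname{dist}(X,\mathcal S)\le\frac2c\|X-X_k\|_F\le\frac2c\,p(X)$.*

(ii) *If $A$ is any matrix of the same size and $X^0=\Pi A$, then $\|A-X^\infty\|_F\le\frac3c\operatorname{dist}(A,\mathcal S)$.*

(iii) *If $X^0=S+Z$ with $S\in\mathcal S$ and $Z\in\mathcal H$, then $\|X^\infty-S\|_F\le\frac{9\sqrt k}c\|Z\|$.*

*Proof.* Part (i) is Theorem 4.1 with $t=0$. For (ii), both $\|A-X^0\|_F$ and $d_0$ are at most $\operatorname{dist}(A,\mathcal S)$, so the triangle inequality applies.

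For (iii), the matrix $(X^0)_k-S$ has rank at most $2k$ and spectral norm at most $2\|Z\|$. Hence
$$d_1\le\|X^1-S\|_F\le2\sqrt{2k}\,\|Z\|,$$
and it remains to apply Theorem 4.1 with $t=1$. ∎

*Remark 4.1.* Let the matrices be scalar and square, and let the $N$ entries generating $Z$ be independent $N(0,\nu^2)$ variables. Embedding $Z$ in a circulant with reversed columns shows that $\|Z\|=O(\nu\sqrt{n\log n})$ with high probability. Thus, for fixed $k$, Cadzow's algorithm has mean squared error $O(\nu^2\log n/n)$ per matrix entry. This holds uniformly over all signals with Hankel rank at most $k$, however close their frequencies and however unequal their amplitudes.

### 4.2. Critical points of the penalized problem

As usual for a difference of convex functions, we call $X\in\mathcal H$ a *critical point* of (2) if
$$0\in\nabla\theta(X)+\mu\,\Pi\big(\partial\|X\|_*-\partial\|X\|_{(k)}\big).$$
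All local minimizers of (2) are critical points.

**Theorem 4.2.** *Assume (A).*

(i) *Every critical point $X$ of (2) with $\|\nabla\theta(X)\|_F<c\mu$ has rank at most $k$.*

(ii) *If $\theta$ is $\ell$-Lipschitz on $\mathcal H$ and $\mu>2\ell/c$, then (1) and (2) have the same global minimizers, and all critical points of (2) are feasible for (1).*

(iii) *Let $\theta(X)=\frac12\|X-A\|_F^2$ with $A\in\mathcal H$, and let $\mu>2p(A)/c^2$. Then every critical point of (2) whose objective value is at most that of $A$ is feasible for (1).*

*Proof.* At a critical point of rank greater than $k$, Theorem 3.1(ii) gives $\|\nabla\theta(X)\|_F\ge c\mu$. This proves (i) and the last claim of (ii).

For the first claim of (ii), let $X\in\mathcal H\setminus\mathcal S$. By Corollary 4.1(i) there is $X'\in\mathcal S$ with
$$\theta(X')\le\theta(X)+\frac{2\ell}c\,p(X)<\theta(X)+\mu p(X).$$
Since the two objectives agree on $\mathcal S$, the minimizers coincide.

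In (iii), we have $\|\nabla\theta(X)\|_F^2=2\theta(X)\le2\mu p(A)<c^2\mu^2$, so (i) applies. ∎

### 4.3. The constant is exponentially small in k

**Theorem 4.3.** *For every sufficiently large $k$ there is a real symmetric Hankel matrix $X$ of order $n=k+2$, with $\sigma_k(X)>\sigma_{k+1}(X)\ge\sigma_n(X)>0$, such that*
$$\frac{\|\Pi(X-X_k)\|_F}{\|X-X_k\|_F}=O(k^32^{-k/2}),\qquad\|\Pi\nabla p(X)\|_F=O(k^32^{-k/2}).$$

*Proof.* Put $\nu:=n-1$ and $f_i:=(1+z)^i(1-z)^{\nu-i}$ for $0\le i\le\nu$. These polynomials form a basis of $\mathcal P_n$. Let $\phi$ be the linear functional on $\mathcal P_{2n-1}$ with
$$\phi\big((1+z)^l(1-z)^{2\nu-l}\big)=\delta_{l\nu},\qquad0\le l\le2\nu,$$
and let $X:=[\phi(z^{i+j})]$. Then $f_i^TXf_j=\delta_{i+j,\nu}$, and hence
$$B:=X^{-1}=\sum_{i=0}^\nu f_if_{\nu-i}^T.$$

We first locate the eigenvalues of $B$. Let $\gamma:=\|f_0\|^2=\binom{2\nu}\nu\ge4^\nu/(2n)$. The beta integral gives
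$$\frac{\|f_{i+1}\|^2}{\|f_i\|^2}=\frac{2i+1}{2\nu-2i-1},\qquad\|f_i\|=\|f_{\nu-i}\|.$$
Hence $\sum_{0<i<\nu}\|f_i\|^2=O(\gamma/n)$. Also, $|f_0^Tf_\nu|\le2^\nu=o(\gamma)$. For large $n$, therefore, $B$ has two eigenvalues with modulus in $[\gamma/2,2\gamma]$, and all the others have modulus at most $\gamma/4$. This proves the assertion on the singular values, and it shows that $\gamma\|X-X_k\|_F\ge\frac12$.

Each of the matrices $\gamma(X-X_k)$ and $\nabla p(X)$ has the form $M=B\psi(B)B$ for an odd function $\psi$. Indeed, for $|\lambda|\ge\gamma/2$ take $\psi(\lambda):=\gamma\lambda^{-3}$ or $\operatorname{sgn}(\lambda)\lambda^{-2}$, respectively. Put $\psi:=0$ for $|\lambda|\le\gamma/4$, and interpolate linearly in between. Then $\psi$ is bounded by $O(\gamma^{-2})$ and has Lipschitz constant $O(\gamma^{-3})$. It remains to bound $\Pi M$.

The generating polynomial of $B$ is
$$B(s,t)=\sum_{i=0}^\nu\big((1+s)(1-t)\big)^i\big((1-s)(1+t)\big)^{\nu-i}.$$
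If $s,t\in\mathbb T$ have real parts of the same sign, then
$$|B(s,t)|\le n\,8^{\nu/2}\le\eta\gamma,\qquad\eta:=2n^22^{-\nu/2}.$$
Regard $B$ as the self-adjoint operator on $L^2(\mathbb T)$ with kernel $B(s,\bar t)$, and let $J$ be multiplication by $\operatorname{sgn}\operatorname{Re}s$. The Hilbert–Schmidt norm of $JBJ+B$ is at most $2\eta\gamma$. A Lipschitz function of self-adjoint operators is Lipschitz in that norm with the same constant. Since $\psi$ is odd, it follows that
$$\|J\psi(B)J+\psi(B)\|=O(\eta\gamma^{-2}).\tag{10}$$

For $z\in\mathbb T$ with $\epsilon:=\operatorname{sgn}\operatorname{Re}z\ne0$, let $b_z:=B(\cdot,z)$. Then $\|b_z\|\le2\sqrt n\,\gamma$ and $\|Jb_z+\epsilon b_z\|\le2\eta\gamma$, and the same bounds hold for $b_{\bar z}$. Using these bounds and then (10),
$$M(z,z)=(\psi(B)b_z,b_{\bar z})_{L^2}=(\psi(B)Jb_z,Jb_{\bar z})_{L^2}+O(\sqrt n\,\eta)=-M(z,z)+O(n\eta).$$
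The coefficients of $M(z,z)$ are the antidiagonal sums of $M$. Thus
$$\|\Pi M\|_F\le\max_{z\in\mathbb T}|M(z,z)|=O(n\eta)=O(k^32^{-k/2}).\qquad∎$$

For this $X$, one step of Algorithm 1 reduces $d_0$ by only an exponentially small fraction. Furthermore, with $A:=X+\mu\Pi\nabla p(X)$ and $\theta=\frac12\|\cdot-A\|_F^2$, the matrix $X$ is an infeasible critical point of (2) at which $\|\nabla\theta(X)\|_F=O(k^32^{-k/2})\,\mu$. So neither the contraction of $d_t$ in Theorem 4.1 nor the threshold in Theorem 4.2(i) holds with $1/c$ polynomial in $k$.

*Remark 4.2.* Two other features of Theorem 3.1 are also necessary.

(i) *The subspace cannot be restricted arbitrarily.* Consider the $2\times2$ Hankel matrices with $h_2=0$, and let $k=1$. For $h=(1,t,0)$ we have $\sigma_2\le t^2$, while the distance to the singular matrices of this subspace is $\sqrt2\,|t|$. The error bound in Corollary 4.1(i) fails, and so does (3).

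(ii) *The constant must depend on $\kappa$.* Let $m=2$, $k=1$, $\mathbb F=\mathbb R$ and $h_t=\sin(2\pi t/n)$. Then $\sigma_2=O(n^{-1/2})$. The terms of even index in a real sequence of Hankel rank one do not change sign, so $\operatorname{dist}(X,\mathcal S)$ is of order at least $\sqrt n$. This forces $c=O(1/n)$.

## 5. Conclusions

Under assumption (A), the gradients of the Ky Fan penalty and of the Moreau–Yosida regularization of the rank constraint make an angle with the Hankel matrices that is bounded away from a right angle. The bound depends only on the rank and the aspect ratio. It gives a global linear rate and an approximation guarantee for Cadzow's algorithm, and it excludes infeasible critical points of the penalized problem above an explicit threshold. We list some questions that remain open.

(i) For square matrices, the best constant in (3) lies between $\exp(-O(k^3))$ and $O(k^32^{-k/2})$. Its exact order is unknown.

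(ii) Theorem 4.3 concerns a single step. It does not show that Cadzow's algorithm needs exponentially many iterations in total.

(iii) We have not treated block Hankel matrices with fewer than $4k$ block rows or columns, nor multilevel Hankel matrices. The proof of Proposition 3.2 does not cover them.

(iv) Our results give feasibility and an approximation ratio, not optimality. Cadzow's limit can be suboptimal already for $k=1$ [13, 17]. It would be useful to know how much of the factor $3/c$ is necessary.
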